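# Weighted gain and signed phase determine the worst-case gain of fading-memory systems under LTI uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signed scaled graphs use the Hilbert transform to tell phase lead from phase lag in a nonlinear system. This paper shows that such gain and phase data, once weighted over frequency, are complete for robustness against linear time-invariant (LTI) plants. We consider a continuous-time, causal, time-invariant system with finite gain and fading memory. It is in well-posed feedback with stable LTI plants whose frequency responses lie in prescribed regions. The regions are open, star-shaped, continuous in frequency, and lie between two fixed balls about the origin. They need not be convex or symmetric. We prove that the worst-case closed-loop gain equals the best bound given by a single integral quadratic constraint. The worst case is attained by a possibly irrational plant. In particular, a frequency-scaled small-gain condition on the nonlinear system is necessary for uniform robustness against a ball of LTI perturbations. The proof builds worst-case signals from Gauss sums and Riesz products.

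## I. Introduction

A graphical stability test prescribes, at each frequency, a region in which the frequency response of a plant must lie. If the rest of the loop is linear and time-invariant (LTI), its gain and phase determine exactly which regions are safe. If it is nonlinear, it is not clear what should replace these two quantities.

Scaled graphs [1], [2] use the numbers $\|u\|$, $\|y\|$ and $\langle u,y\rangle$ of each input-output pair. These do not separate lead from lag. Van den Eijnden, Chen, Scheres, Chaffey and Lanzon [3] therefore added the sign of $\langle\hat u,y\rangle$, where $\hat u$ is the Hilbert transform of $u$, building on [4]. This raises the question of where such refinements end. A nonlinear system has many features that no quadratic expression records, and any of them might yield a better test.

Converse theorems answer this question in two situations. When both sides of the loop are linear, quadratic separation is exact [5], [6], and recent work expresses this through Davis–Wielandt shells and scaled graphs [7], [8]. When the uncertainty may be time-varying or nonlinear, quadratic conditions are again necessary [9]–[12]. The latter results rely on an uncertainty that can move energy between frequencies, which an LTI plant cannot do. We know of no earlier general converse for a fixed nonlinear system facing LTI plants, although this is the usual setting of loop shaping. Indeed, the standard Zames–Falb class of multipliers is now known to be conservative, at least in discrete time [13].

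Our first contribution is a general principle for time-invariant systems with finite gain and fading memory. Suppose that such a system satisfies a frequency-domain inequality whose integrand is homogeneous of degree two and suitably continuous. Then the inequality follows, up to an arbitrarily small slack, from a quadratic one.

Our second contribution is the resulting exact robustness theorem. For the regions described in the abstract, the worst-case gain over LTI plants equals the best bound given by one integral quadratic constraint (IQC) [14]. The system may be multivariable, dynamic and discontinuous. In the scalar case, the IQC involves only frequency-weighted versions of the four quantities behind the signed scaled graph. The weights are part of the result: we do not claim that the unweighted planar test of [3] is necessary.

Section II gives the setting and an example. Section III contains the main results. Section IV derives a converse small-gain theorem and, for memoryless systems, the exact cost of ignoring the sign of the phase. Section V concludes. The longer proofs are in the Appendix.

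**Notation.** $\mathcal L_2$ is the space of real, vector-valued, square-integrable signals on $[0,\infty)$, extended by zero to negative times. Inner products are taken over $\mathbb R$. We write $\tilde x(\omega)=\int_{\mathbb R}x(t)e^{-j\omega t}dt$. The Hilbert transform $\hat x$ has Fourier transform $-j\operatorname{sgn}(\omega)\tilde x(\omega)$. Integrals without limits are over $\omega\in(0,\infty)$, so that $\int|\tilde x|^2=\pi\|x\|^2$. For a matrix $A$, $\|A\|$ is the spectral norm, $\|A\|_1$ is the trace norm, $\bar A$ is the entrywise conjugate, and $\operatorname{He}A=(A+A^*)/2$. The cone of positive semidefinite Hermitian $N\times N$ matrices is $\mathbb H_+$. The average over $\theta\in[0,2\pi)$ is $\mathbb E_\theta$.

## II. Preliminaries and motivation

### A. Systems, templates and multipliers

A *system* is a map $H:\mathcal L_2\to\mathcal L_2$ with $n$ inputs and $m$ outputs that is causal, commutes with delays, and satisfies $\|Hu\|\le g\|u\|$ for some finite $g$. Its *trajectories* are the pairs $x=(u,y)$ with $y=Hu$. We put $N=n+m$.

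**Definition 1 (Fading memory).** A system has *finite memory* $\mu$ if inputs that agree on $[t_1-\mu,t_2]$ give outputs that agree on $[t_1,t_2]$. It has *fading memory* if, for every $\varepsilon>0$, some finite-memory system $H'$ satisfies $\|Hu-H'u\|\le\varepsilon\|u\|$ for all $u\in\mathcal L_2$.

Examples are memoryless Borel maps with $|\phi(v)|\le g|v|$, LTI systems with integrable impulse response, and series and parallel connections of such LTI systems with Lipschitz memoryless maps vanishing at zero.

We connect $H$ to a stable LTI plant $G$ through
$$u=w-Gy,\qquad y=Hu. \tag{1}$$
The loop is *well-posed* if $u\mapsto w$ has a causal inverse on locally square-integrable signals. It is *finite-gain stable* if, in addition, this inverse has finite $\mathcal L_2$-gain. That gain then equals
$$\Gamma(G)=\sup_{0\ne u\in\mathcal L_2}\frac{\|u\|}{\|u+GHu\|}\in(0,\infty].$$

**Definition 2 (Template).** Let $\mathcal E\subset\mathbb C^{n\times m}$ be a complex linear subspace closed under conjugation, such as all matrices or all diagonal ones. A *template* is a relatively open set $\Omega\subset[0,\infty)\times\mathcal E$ whose sections $\Omega(\omega)$

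1. are star-shaped about $0$;
2. contain one fixed ball of $\mathcal E$ about $0$ and are contained in another;
3. depend continuously on $\omega$ in the Hausdorff distance.

Let $\mathcal G(\Omega)$ consist of the real rational, stable, strictly proper plants with $G(j\omega)\in\Omega(\omega)$ for all $\omega\ge0$. Let $\mathcal G_\infty(\Omega)$ consist of the real plants in $\mathcal H_2\cap\mathcal H_\infty$ with $G(j\omega)$ in the closure of $\Omega(\omega)$ for almost all $\omega>0$. Only nonnegative frequencies are constrained, so a template can treat lead and lag differently. Its *worst-case gain* is
$$\Gamma(\Omega)=\sup\{\Gamma(G):G\in\mathcal G(\Omega)\}.$$

**Definition 3 (Certificate).** A *multiplier* of $H$ is a bounded measurable Hermitian matrix function $\Pi$ on $(0,\infty)$ such that
$$\int\tilde x^*\Pi\tilde x\ge0\quad\text{for every trajectory }x. \tag{2}$$
It is a *certificate of level* $\gamma>0$ for $\Omega$ if, for almost all $\omega$,
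$$x^*\Pi(\omega)x\le\gamma^2|u+Zy|^2-|u|^2 \tag{3}$$
for all $x=(u,y)\in\mathbb C^N$ and $Z\in\Omega(\omega)$.

The following is a form of the IQC theorem [14].

**Theorem 1.** *If $\Omega$ has a certificate of level $\gamma$, then $\Gamma(G)\le\gamma$ for all $G\in\mathcal G_\infty(\Omega)$. If the loop with $\tau G$ is also well-posed for all $\tau\in[0,1]$, then the loop with $G$ is finite-gain stable.*

The bound follows by integrating (3). It applies to every $\tau G$, because the sections are star-shaped. The small-gain theorem then carries stability from $\tau=0$ to $\tau=1$ in steps of fixed length.

### B. Motivating example

**Example 1 (Lead or lag).** Let $H$ be the unit saturation and $M(s)=(s+\frac14)/(s+1)$. The Zames–Falb inequality [15] gives
$$\int\operatorname{Re}\big[M(j\omega)\,\tilde y^*(\tilde u-\tilde y)\big]\ge0,$$
and the same holds with $\overline{M(j\omega)}$. Consider the template
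$$\Omega(\omega)=\{z\in\mathbb C:\ |z|<3,\ \operatorname{Re}[M(j\omega)(1+z)]>0.1\}.$$
Substituting $u-y=w-(1+G)y$ and using $|M|\le1$ gives $\|y\|\le10\|w\|$. Hence $\Gamma(\Omega)\le31$, and likewise $\Gamma(\bar\Omega)\le31$ for the mirror image $\bar\Omega$. Since $M(j/2)=0.4+0.3j$, the first template allows the lag value $-2-2j$ near $\omega=\frac12$. The second allows the lead value $-2+2j$.

Now consider $\Omega\cup\bar\Omega$. If the saturation is replaced by a constant gain in $[0,1]$, the bound $31$ persists, because each frequency can be treated separately. For the saturation itself, neither multiplier applies. Theorem 1 does not say whether the union is unsafe or merely needs a non-quadratic argument. $\square$

## III. Completeness of signed phase

### A. Multipliers and the Hilbert transform

For $n=m=1$, write $\Pi_{11}=w_1$, $\Pi_{12}=(w_2+jw_3)/2$ and $\Pi_{22}=w_4$, with real $w_i$. Let $W_i$ be the filter with real, even frequency response $w_i(|\omega|)$. By Plancherel's theorem, (2) becomes
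$$\langle u,W_1u\rangle+\langle u,W_2y\rangle+\langle\hat u,W_3y\rangle+\langle y,W_4y\rangle\ge0. \tag{4}$$
These are the four quantities used in [3], each with a frequency weight.

In any dimension, we call a multiplier *unsigned* if $\Pi(\omega)$ is real. In (4), this means that the Hilbert transform is absent.

### B. From homogeneous to quadratic inequalities

**Theorem 2.** *Let $H$ be a system with fading memory. Let $F:(0,\infty)\times\mathbb C^N\to\mathbb R$ be continuous and satisfy, for a constant $C$ and all $\lambda\in\mathbb C$,*
$$\begin{gathered}F(\omega,\lambda x)=|\lambda|^2F(\omega,x),\\ |F(\omega,x)-F(\omega,x')|\le C(|x|+|x'|)\,|x-x'|.\end{gathered} \tag{5}$$
*Suppose that $\int F(\omega,\tilde x(\omega))\ge0$ for every trajectory $x$. Then, for every $\varepsilon>0$, $H$ has a multiplier $\Pi$ such that*
$$x^*\Pi(\omega)x\le F(\omega,x)+\varepsilon|x|^2$$
*for almost all $\omega$ and all $x\in\mathbb C^N$.*

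The proof is in Appendix A, and its idea is as follows. Duality produces a *mixture* of trajectories, whose spectral matrix splits at each frequency into unfavourable rank-one terms. These terms need not come from trajectories. A nonlinear system does not allow us to rescale or filter its trajectories, so we can only concatenate delayed copies of them. We choose the delays so that interference moves the different rank-one terms to almost disjoint sets of frequencies.

### C. An interconnection result

We apply Theorem 2 to
$$F_\gamma(\omega,x)=\inf_{Z\in\Omega(\omega)}\big(\gamma^2|u+Zy|^2-|u|^2\big).$$
By Definition 2, this function is continuous and satisfies (5). The infimum ignores the causality of the plant. The next lemma, proved in Appendix B, shows that nothing is lost by this.

**Lemma 1.** *Let $H$ have fading memory and let $\Omega$ be a template. Suppose that $\int F_\gamma(\omega,\tilde x)<0$ for some trajectory $x$. Then the plants $G\in\mathcal G(\Omega)$ with $\Gamma(G)>\gamma$ are dense in $\mathcal G(\Omega)$ in the $\mathcal H_2$ norm.*

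**Theorem 3.** *Let $H$ be a system with fading memory and let $\Omega$ be a template.*

*(a) With the convention $\inf\emptyset=\infty$,*
$$\Gamma(\Omega)=\inf\{\gamma:\ \Omega\text{ has a certificate of level }\gamma\}.$$

*(b) Some $G\in\mathcal G_\infty(\Omega)$ has $\Gamma(G)=\Gamma(\Omega)$, even when this value is infinite.*

*(c) Suppose that (1) is well-posed for every $G\in\mathcal G_\infty(\Omega)$. Then it is finite-gain stable for every such $G$ if and only if $\Omega$ has a certificate of some level.*

*Proof.* (a) Theorem 1 gives the inequality $\le$. For the converse, let $\gamma=\Gamma(\Omega)$ be finite. By Lemma 1, $\int F_\gamma(\omega,\tilde x)\ge0$ for all trajectories. Take $\Pi$ from Theorem 2 and add the multiplier $\varepsilon\operatorname{diag}(g^2I,-I)$. The sum $\Pi'$ satisfies
$$x^*\Pi'(\omega)x\le\gamma^2|u+Zy|^2-\big(1-\varepsilon(1+g^2)\big)|u|^2$$
for all $Z\in\Omega(\omega)$. After rescaling, it is a certificate of level $\gamma/\sqrt{1-\varepsilon(1+g^2)}$. Let $\varepsilon\to0$.

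(b) Let $\mathcal P$ be the closure of $\mathcal G(\Omega)$ in $\mathcal H_2$. It is a complete metric space. Passing to almost everywhere convergent subsequences shows that $\mathcal P\subset\mathcal G_\infty(\Omega)$. For fixed $u$, the map $G\mapsto\|u+GHu\|$ is continuous on $\mathcal P$ by dominated convergence. Hence $\{G\in\mathcal P:\Gamma(G)>\gamma\}$ is open.

If $\gamma<\Gamma(\Omega)$, some trajectory has $\int F_\gamma(\omega,\tilde x)<0$, so this open set is dense by Lemma 1. Baire's theorem, applied to a sequence of levels increasing to $\Gamma(\Omega)$, gives a plant with $\Gamma(G)\ge\Gamma(\Omega)$. The reverse inequality follows from (a) and Theorem 1.

(c) Sufficiency is Theorem 1. If all the loops are finite-gain stable, then $\Gamma(\Omega)<\infty$ by (b), and (a) supplies a certificate. $\square$

**Remark 1.** The well-posedness assumption in (c) holds whenever $H$ is Lipschitz on $\mathcal L_2$. The impulse response of $G$ is square-integrable, so (1) is a contraction on successive intervals of a fixed small length.

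**Example 2 (Lead or lag, revisited).** Suppose that $\Omega\cup\bar\Omega$ in Example 1 has a certificate $\Pi$. For $z\in\mathbb C$, put $f_\omega(z)=x^*\Pi(\omega)x$ with $x=(-z,1)$.

Small inputs give $y=u$, so (2) forces $f_\omega(-1)\ge0$ almost everywhere. The inputs $Au$ with $A\to\infty$ give $y/A\to0$ in $\mathcal L_2$. Thus $\Pi_{11}\ge0$ almost everywhere, and $f_\omega$ is convex. On the other hand, (3) gives $f_\omega(z)\le-|z|^2$ on the template. For almost all $\omega$ near $\frac12$, it follows that
$$f_\omega(-1)\le\tfrac12f_\omega(0)+\tfrac14f_\omega(-2+2j)+\tfrac14f_\omega(-2-2j)\le-4,$$
a contradiction.

By Theorem 3, the union is therefore unsafe. Its rational plants have arbitrarily large closed-loop gains, and some plant in $\mathcal G_\infty(\Omega\cup\bar\Omega)$ gives a loop that is not finite-gain stable. $\square$

## IV. Nonlinear system characterizations

### A. Systems that tolerate a ball of plants

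For a ball of plants, the multiplier reduces to one scalar weight. A nonreal centre expresses a preference for lead or for lag.

**Corollary 1.** *Let $H$ have fading memory, and let $\Omega(\omega)=\{Z\in\mathbb C^{n\times m}:\|Z-Z_0\|<r\}$ with $\|Z_0\|<r$. Then $\Gamma(\Omega)<\infty$ if and only if there are $\rho\in(0,1)$ and a positive measurable function $d$, bounded above and away from zero, such that every trajectory satisfies*
$$r^2\int d\,|\tilde y|^2\le\rho^2\int d\,|\tilde u+Z_0\tilde y|^2. \tag{6}$$
*For $Z_0=0$, this says that $DHD^{-1}$ has $\mathcal L_2$-gain less than $1/r$ for some real scalar $D$ with $D,D^{-1}\in\mathcal H_\infty$.*

*Proof.* Assume (6), and let $\|\cdot\|_d$ be the weighted norm. The triangle inequality gives
$$\|\tilde u+Z_0\tilde y\|_d\le\|\tilde w\|_d+\rho\|\tilde u+Z_0\tilde y\|_d.$$
With (6), this bounds $y$, and hence $u$, uniformly in $G$.

Conversely, take a certificate from Theorem 3. Add $\delta\operatorname{diag}(g^2I,-I)$ with $\delta=1/(1+g^2)$, and call the sum $\Pi$. Put $\sigma(x)=|u+Z_0y|^2-r^2|y|^2$. If $\sigma(x)\le0$, then $u+Zy=0$ for some $Z$ in the closed ball, and (3) gives $x^*\Pi x\le-\delta|x|^2$.

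The S-lemma [16] states that if $\sigma$ takes a negative value, then any quadratic form that is nonpositive on $\{\sigma\le0\}$ is bounded above by a nonnegative multiple of $\sigma$. Thus
$$x^*\Pi(\omega)x+\delta|x|^2\le d(\omega)\sigma(x)$$
for some $d(\omega)\ge0$. The least such $d(\omega)$ is measurable, and testing with $u=-Z_0y$ shows that it is bounded. Integration gives $\int d\,\sigma(\tilde x)\ge\delta\int|\tilde x|^2$. This margin allows us to add a small positive constant to $d$ and to insert some $\rho<1$, which proves (6).

For the last statement, take the outer function $D$ with $|D(j\omega)|^2=d(|\omega|)$. $\square$

### B. Memoryless systems

For a memoryless system, the cost of discarding the sign of the phase can be stated exactly.

**Corollary 2.** *Let $H$ be a memoryless system and let $\Omega$ be a template. The infimum of the levels of unsigned certificates for $\Omega$ is $\Gamma(\Omega\cup\bar\Omega)$.*

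*Proof.* Conjugating (3) shows that an unsigned certificate for $\Omega$ also certifies the template $\Omega\cup\bar\Omega$.

Conversely, let $\Pi$ certify $\Omega\cup\bar\Omega$. Then $\bar\Pi$ also satisfies (3). A compactly supported trajectory of $H$ remains a trajectory when it is reversed in time and delayed. This operation conjugates $\tilde x\tilde x^*$. Hence $\bar\Pi$ satisfies (2) for compactly supported trajectories, and by truncation for all trajectories. Therefore $(\Pi+\bar\Pi)/2$ is an unsigned certificate of the same level. Now apply Theorem 3(a). $\square$

For the template of Example 1, signed multipliers give a bound of at most $31$. By Example 2, unsigned multipliers give no finite bound, whatever the frequency weights. The Hilbert transform in (4) is thus indispensable, and by Theorem 3 no further term is needed.

## V. Conclusions

For time-invariant systems with finite gain and fading memory, frequency-weighted gain and signed phase determine the worst-case gain over any template of LTI plants. Every gain bound that is valid for such a template, however it was derived, can be matched arbitrarily closely by one quadratic inequality.

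The result is an existence theorem. It gives no algorithm for finding the multiplier and no useful bound on the order of nearly worst-case plants. For rational plants it characterizes uniform gain bounds, while the statement about the stability of each individual loop includes irrational plants. Real parametric uncertainty is not covered. Neither is discrete time, because the proof uses fractional delays.

## Appendix

### A. Proof of Theorem 2

The proof borrows three ideas: the concatenation of delayed signals from [9], iterated splitting from the relaxation of variational problems [17], and Kakutani's square-root argument for product measures [18]. We begin with the arithmetic that controls the interference.

#### 1) Delays with prescribed interference

Let $\chi$ be a nontrivial multiplicative character of a finite field $\mathbb F$ of characteristic $p$. Its Gauss sum is $\mathfrak g(\chi)=\sum_{\nu\ne0}\chi(\nu)e^{2\pi j\operatorname{Tr}(\nu)/p}$. We use three classical facts [19, Chs. 1 and 11].

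- **(G1)** We have $|\mathfrak g(\chi)|=|\mathbb F|^{1/2}$. For $\xi\neq0$, we have $\sum_{\nu\ne0}\chi(\nu)e^{2\pi j\operatorname{Tr}(\xi\nu)/p}=\bar\chi(\xi)\mathfrak g(\chi)$.
- **(G2, Hasse–Davenport)** Let $\chi$ be a character of $\mathbb F_p$, and let $\chi'$ be its composition with the norm from $\mathbb F_{p^\ell}$. Then $-\mathfrak g(\chi')=(-\mathfrak g(\chi))^\ell$.
- **(G3, Stickelberger)** Let $\chi$ be a character of $\mathbb F_p$ of prime order $q$, and let $0<t<q$ be an integer. Then $\mathbb Q(e^{2\pi j/(pq)})$ has a valuation $v$ with $v(\mathfrak g(\chi^a))=\{at/q\}$ for all $a$ not divisible by $q$. Braces denote the fractional part.

**Lemma 2.** *Let $\eta>0$, and let $c_{sk}$, for $1\le s\le J$ and $1\le k\le K$, be complex numbers of modulus one. There are a prime $p$, an integer $\ell$, sets $E,E'\subset\{0,\dots,p-1\}^\ell$ with $|E'|\ge(1-\eta)p^\ell$, and functions $\theta^1_s,\theta^2_s:E\to[0,1)$ with the following property. For $\xi\in E'$, the numbers*
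$$\alpha^l_{sk}(\xi)=p^{-\ell/2}\sum_{\nu\in E}e^{-2\pi j(k\theta_s^l(\nu)+\nu\cdot\xi/p)},\qquad l=1,2,$$
*have modulus one and satisfy*
$$\big|\alpha^1_{sk}(\xi)\overline{\alpha^2_{sk}(\xi)}-c_{sk}\psi_k(\xi)\big|\le\eta,$$
*where $\psi_k(\xi)$ has modulus one and does not depend on $s$.*

*Proof.* Choose a prime $q>9K^2$, a prime $p\equiv1\pmod q$, and a character $\chi$ of $\mathbb F_p$ of order $q$. By (G1), the numbers
$$\beta_k=\frac{\mathfrak g(\chi^{3k})\,\mathfrak g(\chi^k)}{\mathfrak g(\chi^{2k})^2},\qquad1\le k\le K,$$
have modulus one.

They are multiplicatively independent. Suppose that $\prod_k\beta_k^{e_k}=1$ for integers $e_k$, and let $h$ be the largest index with $e_h\ne0$. Since $q>9K^2$, there is an integer $t$ with $1/(3h)<t/q<1/(3h-1)$. The valuation in (G3) gives $v(\beta_k)=0$ for $k<h$ and $v(\beta_h)=-1$. Hence $e_h=0$, a contradiction.

By Kronecker's theorem, arbitrarily high powers of $(\beta_1,\dots,\beta_K)$ are dense in the $K$-torus. Choose $\ell_s$ so that $|\beta_k^{\ell_s}-c_{sk}|\le\eta$ for all $k$, and so that $\sum_sp^{-\ell_s}\le\eta$.

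Put $\ell=\sum_s\ell_s$, and identify $(\mathbb Z/p)^\ell$ with the additive group of $\prod_s\mathbb F_{p^{\ell_s}}$. Let $E$ consist of the elements with no zero field component. Let $E'$ index the additive characters that are nontrivial on every factor. Let $\chi_s$ be the lift of $\chi$ to the $s$th field, and define
$$e^{-2\pi j\theta_s^1(\nu)}=\chi_s(\nu_s)\prod_{s'}\chi_{s'}(\nu_{s'})^2,\qquad e^{-2\pi j\theta_s^2(\nu)}=\chi_s(\nu_s)\prod_{s'}\chi_{s'}(\nu_{s'}).$$

Each $\alpha^l_{sk}$ factors over the fields and has modulus one on $E'$ by (G1). Write $\xi_{s'}\neq 0$ for the field element representing the additive character on factor $s'$. In $\alpha^1_{sk}\overline{\alpha^2_{sk}}$, a factor $s'\ne s$ contributes
$$\bar\chi_{s'}^{\,k}(\xi_{s'})\,\mathfrak g(\chi_{s'}^{2k})/\mathfrak g(\chi_{s'}^{k}).$$
Let $\psi_k(\xi)$ be the product of this expression over all $s'$. The factor $s$ contributes $\bar\chi_s^{\,k}(\xi_s)\mathfrak g(\chi_s^{3k})/\mathfrak g(\chi_s^{2k})$ instead. By (G2), it follows that $\alpha^1_{sk}\overline{\alpha^2_{sk}}=\beta_k^{\ell_s}\psi_k$. $\square$

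#### 2) Coupling pairs of trajectories

In Steps 2–4, $H$ has finite memory $\mu$. A *pulse* is a compactly supported trajectory. We need two properties of pulses.

First, suppose that pulses supported in $[0,T-\mu]$ are delayed by amounts that differ pairwise by at least $T$. Then their sum is a pulse, and their energies add.

Second, pulses are dense among trajectories. Truncating $u$ at time $t$ leaves the output unchanged before $t$. After $t$, the output agrees with the response to $u1_{[t-\mu,t]}$, whose norm tends to zero as $t\to\infty$.

Let $\mathcal S$ be the cone of finite nonnegative combinations of the functions $\tilde x\tilde x^*$, where $x$ is a pulse. Call $V:(0,\infty)\times\mathbb H_+\to\mathbb R$ *valid* if it is continuous, is positively homogeneous of degree one in $S$, satisfies $|V(\omega,S)|\le C\operatorname{tr}S$, and has
$$\int V(\omega,S(\omega))\ge0\quad\text{for all }S\in\mathcal S.$$

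A *cutoff* is a continuous function $\varphi:(0,\infty)\to[0,1]$ with compact support. The Fejér kernel is $\Phi_R(\vartheta)=R^{-1}|\sum_{a=0}^{R-1}e^{ja\vartheta}|^2$. With $\omega_k=2\pi k/T$, every continuous $f$ satisfies
$$\int\Phi_R(\omega T)\varphi(\omega)f(\omega)\to\frac{2\pi}T\sum_{k\ge1}\varphi(\omega_k)f(\omega_k)\quad\text{as }R\to\infty. \tag{7}$$

**Lemma 3.** *Let $V$ be valid, and let $x_i$ be finitely many pulses with probabilities $\lambda_i$. Put*
$$S=\sum_i\lambda_i\tilde x_i\tilde x_i^*,\qquad D_c=\sum_{i,i'}\lambda_i\lambda_{i'}c_{ii'}\tilde x_i\tilde x_{i'}^*,$$
$$\Psi(\omega)=\min_{|c_{ii'}|\le1}\mathbb E_\theta V\big(\omega,S(\omega)+\operatorname{He}(e^{j\theta}D_c(\omega))\big).$$
*Then $\int\Psi\ge0$.*

*Proof.* The matrix inside $V$ is positive semidefinite because $|c_{ii'}|\le1$, and $\Psi$ is continuous. Put
$$V'(\omega,P)=V(\omega,P)-C\operatorname{tr}P\le0,\qquad\Psi'=\Psi-C\operatorname{tr}S,\qquad m_0=C\int\operatorname{tr}S.$$
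For every cutoff $\varphi$ and every $S'\in\mathcal S$ with $\int\operatorname{tr}S'\le\int\operatorname{tr}S$, validity gives
$$\int\varphi\,V'(\omega,S')\ge\int V'(\omega,S')\ge-m_0. \tag{8}$$

Fix $\varphi$, and take $T$ so large that all $x_i$ are supported in $[0,T-\mu]$. Choose $K$ with $\varphi(\omega_k)=0$ for $k>K$. At each $\omega_k$ with $k\le K$, choose a minimizer $(c_{ii'})$. Write each entry as the mean of two numbers $c_{sk}$ of modulus one, indexed by $s=(i,i',\pm)$. Put $\pi_s=\lambda_i\lambda_{i'}/2$, and apply Lemma 2.

Take integers $R\ge1$ and $L>pR$, and put $\mathbf L=(L,L^2,\dots,L^\ell)$. For $s=(i,i',\pm)$, let $X_s$ be the sum of

- copies of $x_i$ delayed by $T\big(a+\theta_s^1(\nu)+(\nu+pb)\cdot\mathbf L\big)$, and
- copies of $x_{i'}$ delayed by $T\big(a+\theta_s^2(\nu)+(\nu+pb)\cdot\mathbf L+L^{\ell+1}\big)$,

over all $a\in\{0,\dots,R-1\}$, $b\in\{0,\dots,R-1\}^\ell$ and $\nu\in E$. Expansion in base $L$ shows that these delays differ pairwise by at least $T$. Hence $X_s$ is a pulse, and
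$$S'=\frac1{2R^{\ell+1}p^\ell}\sum_s\pi_s\tilde X_s\tilde X_s^*\in\mathcal S$$
satisfies $\int\operatorname{tr}S'=|E|p^{-\ell}\int\operatorname{tr}S$. Thus (8) applies.

Summing over $a$ and $b$ gives
$$S'(\omega)=\Phi_R(\omega T)\prod_{h=1}^\ell\Phi_R(p\vartheta_h)\;\Sigma(\omega,\vartheta,\theta),$$
evaluated at $\vartheta=\omega T\mathbf L$ and $\theta=\omega TL^{\ell+1}$. Here $\Sigma=\frac12\sum_s\pi_sY_sY_s^*$, with
$$Y_s=p^{-\ell/2}\sum_{\nu\in E}e^{-j\nu\cdot\vartheta}\Big(e^{-j\omega T\theta_s^1(\nu)}\tilde x_i(\omega)+e^{-j\theta}e^{-j\omega T\theta_s^2(\nu)}\tilde x_{i'}(\omega)\Big).$$
Insert $S'$ in (8), and use homogeneity to take the kernels outside $V'$. We now pass to limits in the following order.

*First, $L\to\infty$.* The angles $(\vartheta,\theta)$ become independent uniform variables under the integral. For trigonometric polynomials in the angles, this is the Riemann–Lebesgue lemma. The continuous integrand is a uniform limit of such polynomials.

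*Second, $R\to\infty$.* The kernels restrict $\omega$ to the points $\omega_k$, as in (7). They restrict $\vartheta$ to the points $2\pi\xi/p$, each with weight $p^{-\ell}$. At these points,
$$Y_s=\alpha^1_{sk}(\xi)\tilde x_i+e^{-j\theta}\alpha^2_{sk}(\xi)\tilde x_{i'}.$$
Since $V'\le0$, discarding the terms with $\xi\notin E'$ preserves the lower bound $-m_0$. For $\xi\in E'$, Lemma 2 gives
$$\Sigma=S(\omega_k)+\operatorname{He}\big(e^{j\theta}\psi_k(\xi)D_c(\omega_k)\big)+O(\eta),$$
uniformly in $\xi$ and $\theta$. The factor $\psi_k(\xi)$ disappears on averaging over $\theta$.

*Third, $\eta\to0$.* Continuity of $V'$ yields
$$\frac{2\pi}T\sum_k\varphi(\omega_k)\Psi'(\omega_k)\ge-m_0.$$

Finally, let $T\to\infty$ and then $\varphi\uparrow1$. We obtain $\int\Psi'\ge-m_0$, which is the claim. $\square$

#### 3) A splitting step of fixed size

Let $z$ be a standard complex Gaussian vector in $\mathbb C^N$, and put $\kappa=(\mathbb E|z|/N)^2\in(0,1)$. Define
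$$\mathcal RV(\omega,S)=\min_{B=B^*,\ \|B\|\le1}\mathbb E_\theta V\big(\omega,S+\kappa\cos\theta\;S^{1/2}BS^{1/2}\big).$$

**Lemma 4.** *If $V$ is valid, then $\mathcal RV$ is valid with the same constant $C$, and $\mathcal RV\le V$.*

*Proof.* Only the integral inequality needs proof. By homogeneity, take $S=\mathbb E\,\tilde x\tilde x^*$ for a random pulse $x$ with finitely many values.

Let $X_h$ be the sum of $h$ independent copies of $x$ with independent delays. Each delay is uniform on its own block of $h$ consecutive integers, and the blocks are so far apart that $X_h$ is a pulse and energies add. Put $\zeta_h=h^{-1/2}\tilde X_h$ and $S_h=\mathbb E\,\zeta_h\zeta_h^*$. Then $\int\operatorname{tr}S_h=\int\operatorname{tr}S$. Let $\Psi_h$ be the function of Lemma 3 for $X_h$, divided by $h$, so that $\int\Psi_h\ge0$.

Fix $\omega\notin\pi\mathbb Z$. For each random delay $t$, both $\mathbb Ee^{-j\omega t}$ and $\mathbb Ee^{-2j\omega t}$ are $O(1/h)$. Hence $S_h(\omega)\to S(\omega)$. By the central limit theorem, $\zeta_h(\omega)$ converges in law to $S^{1/2}z$. Since the second moments also converge, these vectors can be coupled so that $\zeta_h\to S^{1/2}z$ in mean square.

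Take an independent copy $(\zeta_h',z')$ and a minimizing $B$. Put $c=z^*Bz'/(|z||z'|)$, so that $|c|\le1$. Since $\mathbb E[zz^*/|z|]=\sqrt\kappa\,I$,
$$\mathbb E[c\,\zeta_h\zeta_h'^*]\to\kappa S^{1/2}BS^{1/2}.$$
Conditioning $c$ on $(\zeta_h,\zeta_h')$ gives coefficients that are allowed in Lemma 3. Therefore $\limsup_h\Psi_h(\omega)\le\mathcal RV(\omega,S(\omega))$. Fatou's lemma, applied to $C\operatorname{tr}S_h-\Psi_h\ge0$, gives $\int\mathcal RV(\omega,S)\ge0$. $\square$

#### 4) Iteration

Let $F^+(\omega,S)$ and $F^-(\omega,S)$ be the supremum and the infimum of $\sum_lF(\omega,v_l)$ over all finite decompositions $S=\sum_lv_lv_l^*$. By (5),
$$F^\pm(\omega,vv^*)=F(\omega,v),\qquad|F^\pm(\omega,S)|\le C\operatorname{tr}S.$$
Both functions are positively homogeneous in $S$, and $F^-$ is subadditive.

After zero terms are added, every decomposition has the form $v_l=S^{1/2}e_l$ with $\sum_le_le_l^*=I$. Use the same vectors $e_l$ for a second matrix $S'$. Then (5) and the Cauchy–Schwarz inequality give
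$$|F^\pm(\omega,S)-F^\pm(\omega,S')|\le C\big(2\sqrt{\operatorname{tr}S}+\delta\big)\delta,$$
where $\delta$ is the Frobenius norm of $S^{1/2}-S'^{1/2}$. The Powers–Størmer inequality states that $\delta^2\le\|S-S'\|_1$. Hence, for every $\varepsilon>0$,
$$|F^\pm(\omega,S)-F^\pm(\omega,S')|\le\varepsilon\operatorname{tr}S+M_\varepsilon\|S-S'\|_1, \tag{9}$$
with $M_\varepsilon=C+C^2/\varepsilon$. Together with the local uniform continuity of $F$ on the unit sphere, this shows that $F^\pm$ are jointly continuous.

The hypothesis of Theorem 2 makes $F^+$ valid. By Lemma 4, the functions $V_h=\mathcal R^hF^+$ are valid and decrease to a limit $V_\infty$. Dominated convergence gives $\int V_\infty(\omega,S)\ge0$ for $S\in\mathcal S$.

We claim that $V_\infty$ is subadditive. Fix $\omega$, omit it from the notation, and let $S=S_1+S_2$ with $S_1,S_2\in\mathbb H_+$. The choice $B=S^{-1/2}S_1S^{-1/2}$, with the pseudoinverse, gives
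$$\mathcal RV(S_1+S_2)\le\mathbb E_\theta V\big((1+\kappa\cos\theta)S_1+S_2\big).$$
Iterating with independent uniform angles $\theta_a$, we obtain
$$V_{h+k}(S_1+S_2)\le\mathbb E\,V_h(\varrho_kS_1+S_2),\qquad\varrho_k=\prod_{a=1}^k(1+\kappa\cos\theta_a).$$
This Riesz product has $\mathbb E\varrho_k=1$, while $\mathbb E\sqrt{\varrho_k}=(\mathbb E_\theta\sqrt{1+\kappa\cos\theta})^k\to0$.

The function $f(t)=V_h(tS_1+(1-t)S_2)$ is continuous on $[0,1]$. For each $\varepsilon>0$, there is therefore a constant $C'$ with
$$f(t)\le tf(1)+(1-t)f(0)+\varepsilon+C'\sqrt{t(1-t)}.$$
Put $t=\varrho/(1+\varrho)$ and multiply by $1+\varrho$. This gives
$$V_h(\varrho S_1+S_2)\le\varrho V_h(S_1)+V_h(S_2)+\varepsilon(1+\varrho)+C'\sqrt\varrho.$$
Take expectations with $\varrho=\varrho_k$. Letting $k\to\infty$, then $\varepsilon\to0$, and then $h\to\infty$ proves the claim.

Since $V_\infty(vv^*)\le F(v)$, subadditivity gives $V_\infty\le F^-$. Hence
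$$\int F^-(\omega,S(\omega))\ge0\quad\text{for all }S\in\mathcal S. \tag{10}$$

#### 5) Fading memory and duality

Now let $H$ have fading memory. Let $\mathcal S_H$ be the convex cone generated by $\tilde x\tilde x^*$ over all its trajectories.

Fix $\varepsilon'>0$. By (5), every finite-memory system $H'$ sufficiently close to $H$ satisfies the hypothesis of the theorem with $F+\varepsilon'|x|^2$ in place of $F$. Thus (10) holds for $H'$ with $F^-+\varepsilon'\operatorname{tr}$. Every element of $\mathcal S_H$ is an $L^1$-limit of combinations of pulse spectra of such systems. Using (9) and then letting $\varepsilon'\to0$, we obtain (10) on $\mathcal S_H$.

On the real space of integrable Hermitian matrix functions, define
$$\mathfrak p(X)=\inf_{P,S}\int\Big(F^-(\omega,P)+\varepsilon\operatorname{tr}P+M_\varepsilon\|X+S-P\|_1\Big).$$
Here $P$ ranges over integrable functions with values in $\mathbb H_+$, and $S$ ranges over $\mathcal S_H$. By (9) and (10), $|\mathfrak p(X)|\le M_\varepsilon\int\|X\|_1$. Moreover, $\mathfrak p$ is sublinear because $F^-$ is.

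The Hahn–Banach theorem gives a linear functional below $\mathfrak p$. It is bounded, so it has the form $X\mapsto\int\operatorname{tr}(\Pi X)$ for a bounded measurable Hermitian $\Pi$. Since $\mathfrak p(-S)\le0$ for $S\in\mathcal S_H$, the function $\Pi$ is a multiplier.

Finally, take $X=P=1_Avv^*$ and $S=0$, where $A$ is any set of finite measure. This gives $v^*\Pi(\omega)v\le F(\omega,v)+\varepsilon|v|^2$ almost everywhere. Using a countable dense set of vectors $v$ and continuity completes the proof. $\square$

### B. Proof of Lemma 1

#### 1) Interpolation inside the template

Let $G_0\in\mathcal G(\Omega)$. Let $\omega_1,\dots,\omega_K$ be distinct positive frequencies, and let $Z_k\in\Omega(\omega_k)$. We construct $G\in\mathcal G(\Omega)$ for which $\|G-G_0\|_{\mathcal H_2}$ and all $\|G(j\omega_k)-Z_k\|$ are arbitrarily small.

Let $\Delta$ be the closed disc with diameter $[0,1]$. There are polynomials that fix $0$ and $1$ and map $\Delta$ into any prescribed neighbourhood of $[0,1]$. One may take
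$$z\mapsto\frac12+\frac{A(\rho(2z-1))}{2A(\rho)},$$
with $\rho<1$ close to $1$ and $A$ a Taylor polynomial of $\operatorname{artanh}$ of high degree. This works because $|\operatorname{artanh}z|\le\operatorname{artanh}|z|$ and $|\operatorname{Im}\operatorname{artanh}z|\le\pi/4$ for $|z|<1$.

The open connected set $\Omega(\omega_k)$ contains a polynomial path from $G_0(j\omega_k)$ to $Z_k$. Composing the two polynomials and subtracting $G_0(j\omega_k)$ gives a polynomial $P_k:\mathbb C\to\mathcal E$ with
$$P_k(0)=0,\qquad G_0(j\omega_k)+P_k(1)=Z_k,\qquad G_0(j\omega_k)+P_k(\Delta)\subset\Omega(\omega_k).$$
Put $b_k(s)=\epsilon/(s-j\omega_k+\epsilon)$ and
$$G(s)=G_0(s)+\sum_k\Big(P_k(b_k(s))+\overline{P_k(b_k(\bar s))}\Big).$$
This plant is real rational, stable and strictly proper, and it takes values in $\mathcal E$. We have $b_k(j\omega)\in\Delta$ and $|b_k(j\omega)|\le\epsilon/|\omega-\omega_k|$.

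If $|\omega-\omega_k|\le\sqrt\epsilon$, then $(\omega,G(j\omega))$ lies within $O(\sqrt\epsilon)$ of the compact set $\{\omega_k\}\times(G_0(j\omega_k)+P_k(\Delta))\subset\Omega$. At all other $\omega\ge0$, we have $G-G_0=O(\sqrt\epsilon)$. The graph of $G_0$ has positive distance from the complement of $\Omega$ in $[0,\infty)\times\mathcal E$, because $G_0$ tends to zero and the sections contain a fixed ball. Hence $G\in\mathcal G(\Omega)$ for small $\epsilon$. Moreover, $G(j\omega_k)\to Z_k$ and $\|G-G_0\|_{\mathcal H_2}=O(\sqrt\epsilon)$.

#### 2) A test signal

Write $Q_Z(x)=\gamma^2|u+Zy|^2-|u|^2$, and choose $C$ with $|Q_Z(x)|\le C|x|^2$ throughout the template. By hypothesis, there are $\delta>0$ and a trajectory with
$$\int F_\gamma(\omega,\tilde x)<-2\delta\int|\tilde x|^2. \tag{11}$$
Choose a finite-memory system $H'$ so close to $H$ that two conditions hold. First, (11) holds for some pulse $x$ of $H'$. Second, for every $G\in\mathcal G(\Omega)$ and every trajectory $X=(u,H'u)$, replacing $H'u$ by $Hu$ changes $\int Q_{G(j\omega)}(\tilde X)$ by at most $\delta\int|\tilde X|^2$.

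Put $e=\int|\tilde x|^2$. By (11), we can choose a cutoff $\varphi$, then a large $T$, and then matrices $Z_k\in\Omega(\omega_k)$ at the frequencies $\omega_k=2\pi k/T$, such that
$$\frac{2\pi}T\sum_k\varphi(\omega_k)\Big(Q_{Z_k}(\tilde x(\omega_k))-C|\tilde x(\omega_k)|^2\Big)<-(C+2\delta)e.$$
The sum is finite. By Step 1, this inequality persists with $Z_k$ replaced by $G(j\omega_k)$, for plants $G\in\mathcal G(\Omega)$ arbitrarily close to any given $G_0$.

The signal $X=\sum_{a=0}^{R-1}x(\cdot-aT)$ is a pulse of $H'$ with $\int|\tilde X|^2=Re$. Since $Q_Z(x)-C|x|^2\le0$,
$$\frac1R\int Q_{G(j\omega)}(\tilde X)\le Ce+\int\Phi_R(\omega T)\,\varphi\,\Big(Q_{G(j\omega)}(\tilde x)-C|\tilde x|^2\Big).$$
By (7), the right-hand side is less than $-2\delta e$ for large $R$. The left-hand side therefore remains negative when $H'$ is replaced by $H$. The input $u$ of $X$ thus satisfies $\gamma\|u+GHu\|<\|u\|$, and $\Gamma(G)>\gamma$. $\square$

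## References

[1] E. K. Ryu, R. Hannah, and W. Yin, "Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry," *Math. Program.*, vol. 194, 2022.

[2] T. Chaffey, F. Forni, and R. Sepulchre, "Graphical nonlinear system analysis," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[3] S. van den Eijnden, C. Chen, K. Scheres, T. Chaffey, and A. Lanzon, "On phase in scaled graphs," arXiv:2504.21448, 2025.

[4] C. Chen, D. Zhao, W. Chen, S. Z. Khong, and L. Qiu, "Phase of nonlinear systems," arXiv:2012.00692, 2020.

[5] T. Iwasaki and S. Hara, "Well-posedness of feedback systems: Insights into exact robustness analysis and approximate computations," *IEEE Trans. Autom. Control*, vol. 43, 1998.

[6] S. Z. Khong and C.-Y. Kao, "Converse theorems for integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] D. Zhang, X. Yang, A. Ringh, and L. Qiu, "The phantom of Davis-Wielandt shell: A unified perspective for graphical stability analysis of MIMO LTI systems," arXiv:2507.19918, 2025.

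[8] D. Zhang, D. Zhao, P. Braun, and J. Chen, "Symmetry is almost all you need: Robust stability with uncertainty induced by symmetric SRG regions," arXiv:2604.12960, 2026.

[9] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Syst. Estim. Control*, vol. 3, 1993.

[10] J. S. Shamma and R. Zhao, "Fading-memory feedback systems and robust stability," *Automatica*, vol. 29, 1993.

[11] K. Poolla and A. Tikku, "Robust performance against time-varying structured perturbations," *IEEE Trans. Autom. Control*, vol. 40, 1995.

[12] S. Z. Khong and A. van der Schaft, "On the converse of the passivity and small-gain theorems for input–output maps," *Automatica*, vol. 97, 2018.

[13] A. Kharitenko, "Existence of stable Lur'e systems for which the O'Shea-Zames-Falb stability test fails," arXiv:2607.23599, 2026.

[14] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, 1997.

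[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[16] I. Pólik and T. Terlaky, "A survey of the S-lemma," *SIAM Rev.*, vol. 49, 2007.

[17] R. V. Kohn and G. Strang, "Optimal design and relaxation of variational problems, I–III," *Comm. Pure Appl. Math.*, vol. 39, 1986.

[18] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, vol. 49, 1948.

[19] B. C. Berndt, R. J. Evans, and K. S. Williams, *Gauss and Jacobi Sums*. Wiley, 1998.
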